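# Persistence Can Hide Breaks: The Detection Boundary for Many Breaks in Predictive CoVaR Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

The tests of Hoga (2024) detect any fixed number of well-separated breaks in a predictive CoVaR regression, and persistent predictors increase their local power. We determine how far this extends when the number of breaks grows. We consider one Gaussian AR(1) predictor with root $1-1/L$, where $L=n^\kappa$ and $\kappa\in[0,1)$. Errors have bounded, locally Lipschitz conditional densities, and their dependence on the predictor is unrestricted. Regimes last at least $m=\lfloor n^\mu\rfloor$ periods, where $\mu\in(0,1)$. Coefficient changes shrink with $n$, and their maximum is comparable to their root mean square. Up to powers of $\log n$, the smallest detectable standardized instability is
$$
(nm)^{-1/4}+\frac{L}{(m+L)^{3/2}}+m^{-3/2}.
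$$
The first term is classical. The second is caused by feedback to the predictor and arises even though the predictor's law is known. The third is caused by conditional heteroskedasticity. In particular, power is not monotone in persistence. Some coefficient paths are invisible to every test when $L\asymp m$, but detectable when the predictor is either less or more persistent.

## 1 Motivation

Predictive relationships in finance often hold only for short spells, which recur throughout a sample (Farmer, Schmidt and Timmermann, 2023). A single spell may carry little evidence. A stability test must then pool evidence over many regimes.

Hoga (2024) develops stability tests for predictive regressions of the CoVaR of Adrian and Brunnermeier (2016), allowing stationary and near-stationary predictors. He draws two conclusions about power. First, a test in the style of Zhang and Lavitas (2018) is consistent against an unspecified number of breaks, provided each regime occupies a fixed fraction of the sample (his Corollary 5). Second, persistence helps: if the predictor has root $1-n^{-\kappa}$, slope breaks become detectable at order $n^{-(1+\kappa)/2}$.

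His model is unusually general in two respects. The predictor innovations need to be martingale differences only with respect to their own past. Also, the error densities may depend on the whole history. With finitely many breaks, neither feature affects the rate. We show that both do once the number of breaks grows.

Our first contribution is a lower bound for all tests. We construct unstable models whose mixture is almost exactly a stable model. In each of them the predictor has exactly the same Gaussian AR(1) law. When regimes last about as long as the predictor's memory, pooling over regimes gains at most a logarithmic factor.

Our second contribution is a test that attains the lower bound up to logarithms, for every $\kappa\in[0,1)$ and $\mu\in(0,1)$. It uses predictable weights that correct simultaneously for the endogenous predictor and for unknown, history-dependent densities.

Break tests for quantile regressions go back to Qu (2008). Persistent predictors are treated by Georgiev et al. (2018) for means and by Katsouris (2023) for quantiles. These papers study the power of particular statistics. The minimax rate $(nm)^{-1/4}$ is that of Gaussian signal detection in $n/m$ dimensions (Baraud, 2002; Ingster and Suslina, 2003).

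The closest negative results concern short panels, where feedback destroys point identification of random coefficients (Chamberlain, 2022; Lee, 2025). There, the regressor may depend freely on the coefficients. Here its law is fixed, and the regimes are long. Our construction also uses the familiar fact that correlated innovations can cancel the autocorrelation induced by a persistent conditional mean (see Pástor and Stambaugh, 2009). Our weights extend online debiasing (Deshpande et al., 2018; Khamaru et al., 2021), in which the Jacobian of the moment condition is observed. To our knowledge, the second and third terms of the boundary are new, as is their attainment.

Section 2 sets up the testing problem, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 CoVaR Regressions With Instabilities

Fix $\alpha,\beta,\mu\in(0,1)$ and $\kappa\in[0,1)$. Put
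$$
L=n^\kappa,\qquad m=\lfloor n^\mu\rfloor,\qquad \rho=1-1/L,\qquad \eta=\sqrt{1-\rho^2}\asymp L^{-1/2},\qquad G=\log n .
$$
The raw predictor is $\xi_t=\rho\xi_{t-1}+u_t$ with $\xi_0=0$. We work with the standardized predictor $x_t=\eta\xi_t$ and write $X_t=(X_{0,t},X_{1,t})'=(1,x_t)'$. The model is
$$
Y_t=X_{t-1}'\boldsymbol\alpha_t+\epsilon_t,\qquad Z_t=X_{t-1}'\boldsymbol\beta_t+\delta_t,\qquad t=1,\dots,n,
$$
with deterministic $\gamma_t=(\boldsymbol\alpha_t',\boldsymbol\beta_t')'$. Let $\mathbb P_{t-1}$ and $\mathbb E_{t-1}$ condition on $\mathcal F_{t-1}=\sigma(Y_s,Z_s,x_s:s<t)$. The quantile and CoVaR restrictions are
$$
\mathbb P_{t-1}\{\epsilon_t>0\}=1-\alpha,\qquad \mathbb P_{t-1}\{\epsilon_t>0,\delta_t>0\}=(1-\alpha)(1-\beta).
$$

### 2.2 Assumptions and Hypotheses

Throughout, $K\ge12$ is a fixed constant that is sufficiently large given $\alpha$ and $\beta$.

**Assumption 1 (Predictor).** The $u_t$ are i.i.d. standard normal.

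**Assumption 2 (Errors).** Given $\mathcal F_{t-1}$, the vector $(\epsilon_t,\delta_t)$ has a density $f_t\le K$. On $[-1/K,1/K]$, the functions
$$
f_{1t}(y)=\int_{\mathbb R}f_t(y,z)\,dz,\qquad f_{2t}(y)=\int_0^\infty f_t(y,z)\,dz,\qquad f_{3t}(z)=\int_0^\infty f_t(y,z)\,dy
$$
are $K$-Lipschitz and bounded by $K$, and $f_{1t},f_{3t}\ge1/K$.

Assumption 1 restricts only the law of the predictor sequence, as does Hoga's Assumption 2. Our Assumption 2 corresponds to his Assumptions 3 and 5, with one change. He bounds the joint density from below on a set of infinite measure, which no density can satisfy. We use a local lower bound on $f_{3t}$ instead. In all our examples, the $f_{it}(0)$ converge uniformly to positive constants, so his Assumptions 4 and 6 hold as well.

The null $\mathcal H_0$ consists of all laws satisfying Assumptions 1–2 with $\gamma_t\equiv\gamma$ and $\|\gamma\|\le n$. The alternative $\mathcal H_1(\tau)$ consists of all laws satisfying Assumptions 1–2 for which $\gamma_t$ is piecewise constant, every regime has at least $m$ dates, and
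$$
\frac1n\sum_{t=1}^n\|\gamma_t-\bar\gamma\|^2\ge\tau^2,\qquad \max_t\|\gamma_t-\bar\gamma\|\le K\tau,\qquad\text{where }\bar\gamma=\frac1n\sum_{t=1}^n\gamma_t .
$$
Break dates are unknown. Hoga's local alternatives correspond to $m\asymp n$ and $\tau\asymp n^{-1/2}$. His gain from persistence is absorbed in our standardization, because a slope change of size $\tau$ is one of size $\eta\tau$ for the raw predictor.

## 3 Main Results

### 3.1 A Lower Bound for All Tests

Define
$$
\tau_n^*=(nm)^{-1/4}+\frac{L}{(m+L)^{3/2}}+m^{-3/2}.
$$

**Theorem 1.** *Let $0<\tau\le G^{-18}\tau_n^*$. There are $P_0\in\mathcal H_0$ and a finite mixture $\bar P$ of laws in $\mathcal H_1(\tau)$ with $\|\bar P-P_0\|_{TV}\to0$. Hence every sequence of tests $\phi_n$ satisfies*
$$
\inf_{P\in\mathcal H_1(\tau)}\mathbb E_P\phi_n\le\sup_{P\in\mathcal H_0}\mathbb E_P\phi_n+o(1).
$$
*In these alternatives, only the CoVaR coefficients break.*

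**Proof:** See Appendices A and B. ∎

To understand the middle term, consider a Bayesian who does not know the current regime. An exceedance raises her forecast of the CoVaR shift by about $\tau^2$. If the exceedance is correlated with $u_t$, it also moves the predictor by about $L^{-1/2}$. Through her estimate of the slope, this can lower the forecast by up to $\tau L^{-1/2}$. The two effects can cancel exactly when $\tau\lesssim L^{-1/2}$.

For longer regimes, her posterior mean has relative size $\tau\sqrt m$ and must be realigned with the predictor about every $L$ periods. Uncertainty about the break dates permits a realignment of relative size $L/m$. This gives $\tau\lesssim Lm^{-3/2}$.

### 3.2 A Test That Attains the Bound

We test each candidate coefficient $\theta=(a',b')'\in n^{-2}\mathbb Z^4$ with $\|\theta\|\le n+1$. Put $\hat\epsilon_t=Y_t-X_{t-1}'a$, $\hat\delta_t=Z_t-X_{t-1}'b$ and $\mathbf X_t=I_2\otimes X_{t-1}$. For a function $k$, define
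$$
H_t=\begin{pmatrix}K^4\big[1\{\hat\epsilon_t>0\}-(1-\alpha)\big]\\ 1\{\hat\epsilon_t>0,\hat\delta_t>0\}-(1-\alpha)(1-\beta)\end{pmatrix},\qquad
\hat F_t[k]=\begin{pmatrix}K^4k(\hat\epsilon_t)&0\\ k(\hat\epsilon_t)1\{\hat\delta_t>0\}&k(\hat\delta_t)1\{\hat\epsilon_t>0\}\end{pmatrix}.
$$
We use the kernels $k_j(y)=h_j^{-1}(1-|y|/h_j)_+$ with $h_j^{-1}=G^4+jG^{-10}$ for $j\ge0$.

Set $(Q_t,L_*)=(\mathbf X_t,L)$ if $\mu>\kappa$, and $(Q_t,L_*)=(I_2,1)$ otherwise. Put $\ell_*=\lceil G^{15}L_*\rceil$ and $\varrho=G^{-13}/\ell_*$.

Split the sample into consecutive windows of $w=\lfloor m/G^{c_1}\rfloor$ dates, ignoring any remainder. Here $c_1$ is a large absolute constant. In a window that begins after date $t_0$, start from $D_{t_0}=0$ and compute
$$
W_t=\varrho D_{t-1}Q_t,\qquad D_t=\sum_{s=t_0+1}^t\big(I-W_s\hat F_s[k_{t-s}]Q_s'\big). \tag{1}
$$
If $\|W_t\|>G^2$, replace $W_t$ by zero. Let $B_j=\sum_{t\in\text{window }j}W_tH_t$ and $T(\theta)=\sum_{j\ge2}B_{j-1}'B_j$. The candidate $\theta$ is *retained* if
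$$
\Big\|\sum_{t=1}^n\mathbf X_tH_t\Big\|\le G^3\sqrt n\qquad\text{and}\qquad T(\theta)\le G^7\sqrt{nw}. \tag{2}
$$
The test $\phi_n^*$ rejects if no candidate is retained.

The matrix $D_t$ estimates how far the weighted Jacobians have fallen short of the identity, and $W_t$ works off this shortfall. Each observation is re-evaluated with a smaller bandwidth as it ages. This keeps the recursion stable, while the accumulated smoothing bias stays polylogarithmic.

**Theorem 2.** *There are absolute constants $c_1,c_2$ such that, for every $A>0$,*
$$
\sup_{P\in\mathcal H_0}\mathbb E_P\phi_n^*+\sup_{G^{c_2}\tau_n^*\le\tau\le G^{-c_2}}\ \sup_{P\in\mathcal H_1(\tau)}\mathbb E_P(1-\phi_n^*)=O(n^{-A}).
$$

**Proof:** See Appendix C. ∎

The test uses $\kappa$, $\mu$ and $K$. It establishes the boundary and is not tuned for applications.

### 3.3 Power Analysis

Theorems 1–2 place the boundary at $n^{-e}$, up to logarithms, where
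$$
e=\min\Big\{\frac{1+\mu}{4},\ \ \frac32\max(\mu,\kappa)-\kappa,\ \ \frac{3\mu}{2}\Big\}.
$$
The classical exponent therefore applies exactly when $\mu\ge1/5$ and $\kappa\notin\big(\frac{5\mu-1}{4},\frac{1+\mu}{2}\big)$.

For example, take regimes of length $\sqrt n$. The boundary is $n^{-3/8}$ for $\kappa\le3/8$ and for $\kappa\ge3/4$. In between it deteriorates, reaching $n^{-1/4}$ at $\kappa=1/2$, which is the rate that a single regime would deliver.

The non-monotonicity does not come from our standardization.

**Corollary 1.** *Fix $\mu\in(0,1)$. There are sets $\Gamma_n$ of coefficient paths for the raw regressors $(1,\xi_{t-1})$, with regimes of at least $m$ dates, for which the following holds under Assumptions 1–2.*

1. *If $\kappa=\mu$, the worst-case power of any test over $\Gamma_n$ exceeds its size by at most $o(1)$.*
2. *If $0\le\kappa<\min(1,2\mu)$ and $\kappa\ne\mu$, then $\phi_n^*$ has size tending to zero and worst-case power over $\Gamma_n$ tending to one.*

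**Proof:** See Appendix D. ∎

In case 1, the raw slope breaks have order $(1-\rho)G^{-18}$. They exceed the order $n^{-(1+\kappa)/2}$ of Hoga's local alternatives by the factor $(n/m)^{1/2}G^{-18}$, and there are of order $n/m$ of them.

**Remark 1 (Quantile regressions).** In our examples, $Y_t$ is independent of everything else. Exchanging the roles of $Y_t$ and $Z_t$ gives the same lower bound for breaks in an ordinary predictive quantile regression.

**Remark 2 (Feedback).** Under the alternatives behind the middle term of $\tau_n^*$, past outcomes help to predict $u_t$, although past values of $u_t$ do not. Hoga's model permits this. We make no claim about that term if $u_t$ is required to be independent of $\mathcal F_{t-1}$.

## 4 Conclusion

With finitely many breaks, persistence only rescales the slope and so increases power. With many breaks, it also gives feedback the opportunity to conceal them, and the loss is greatest when regime length and predictor memory coincide. We have determined the resulting boundary up to logarithms for one Gaussian autoregressive predictor. The exact logarithmic factors remain open, as does the boundary for several predictors of different persistence.

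# Appendix

## Notation

Constants $c,C>0$ may depend on $K,\alpha,\beta$, and $n$ is large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$, uniformly over the laws and indices concerned. Polynomially many such events hold simultaneously w.o.p. Auxiliary symbols are local to each appendix.

We use three standard inequalities in the following forms.

- **Azuma.** A martingale with increments bounded by constants $b_t$ moves by at most $G(\sum b_t^2)^{1/2}$ w.o.p.
- **Freedman (1975).** A martingale with increments bounded by $b$ and total conditional variance at most $v$ moves by at most $G\sqrt v+G^2b$ w.o.p.
- **Gaussian concentration.** If a Gaussian vector $g$ has covariance matrix of norm at most $v$, then $\big|\|g\|-(\mathbb E\|g\|^2)^{1/2}\big|\le G\sqrt v$ w.o.p.

If a bound on a predictable factor holds only w.o.p., we first set that factor to zero wherever the bound fails.

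## A Proof of Theorem 1

**Proposition 1.** *The conclusion of Theorem 1 holds if $\tau\le G^{-1}(nm)^{-1/4}$.*

**Proposition 2.** *It holds if $\tau\le G^{-1}m^{-3/2}$.*

**Proposition 3.** *It holds if $\kappa>0$ and $\tau\le G^{-17}L(m+L)^{-3/2}$.*

**Proof of Theorem 1:** The largest term of $\tau_n^*$ is at least $\tau_n^*/3$. For $\kappa=0$, the middle term is smaller than the last. So one of the three propositions applies. ∎

In all three constructions, $\boldsymbol\alpha_t=0$ and the $Y_t$ are i.i.d. uniform on $[-\alpha,1-\alpha]$, independently of everything else. The CoVaR is then the conditional $\beta$-quantile of $Z_t$. Under $P_0$, $Z_t$ is conditionally uniform on $J=[-\beta,1-\beta]$.

Put $d=\min(\beta,1-\beta)/2$ and $S=\frac12(1_{(d,2d)}-1_{(-2d,-d)})$. For $|b|\le1$,
$$
\text{the density }1+bS\text{ on }J\text{ has }\beta\text{-quantile }bd/2\text{ and equals one within }d/2\text{ of it.} \tag{A.1}
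$$

Two of the constructions involve a stopping rule. After stopping, the alternative continues with fresh independent $u_t$ and with $Z_t=X_{t-1}'\boldsymbol\beta_t+U_t$, where the $U_t$ are fresh uniforms on $J$. If the mixture likelihood ratio equals one up to the stopping time, then
$$
\|\bar P-P_0\|_{TV}\le P_0\{\text{stop}\}. \tag{A.2}
$$

For Propositions 1–2, the predictor is independent of the outcomes. Take $\lfloor n/(2m)\rfloor-1$ consecutive blocks of $2m$ dates, each with its own fair sign $\omega$. Set $\boldsymbol\beta_t=(\omega a_t,0)'$, where $a_t=2\tau$ in the first half of a block and $a_t=-2\tau$ in the second. After the last block, set $\boldsymbol\beta_t=0$. These paths meet the requirements of $\mathcal H_1(\tau)$.

**Proof of Proposition 1:** Given the signs, draw the $Z_t$ independently from (A.1), with $b=2\omega a_t/d$ inside blocks and $b=0$ afterwards. Then
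$$
1+\chi^2(\bar P,P_0)\le\cosh(Cm\tau^2)^{n/m}\le\exp(Cnm\tau^4)\to1. \qquad∎
$$

**Proof of Proposition 2:** Put $\varepsilon=3/(2dm)$ and
$$
k(z)=\min\{1,(2-m|z|)_+\}-\varepsilon\,1\{d<|z|<2d\}.
$$
This function integrates to zero on each half-line and equals one on $[-1/m,1/m]$. Start each block at $\nu=0$, and let
$$
\nu_t=\nu_{t-1}+g_t(Z_t),\qquad g_t=(2a_t/d)S-\nu_{t-1}k .
$$
Stop when $|\nu_t|>1/m$. Since $\int g_t=0$, we may give each block the likelihood ratio $1+\omega\nu_t$. Its average over $\omega$ is one.

Before stopping, the conditional density of $Z_t$ is $1+\omega g_t/(1+\omega\nu_{t-1})$. It equals $1+O(1/m)$ on $J$ and is 2-Lipschitz on $[-d,d]$. Its distribution function at $\omega a_t$ is
$$
\beta+\omega a_t+\frac{\omega(-a_t-\nu_{t-1}\omega a_t)}{1+\omega\nu_{t-1}}=\beta .
$$
Hence each alternative lies in $\mathcal H_1(\tau)$.

For the unstopped recursion, we have pointwise
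$$
|\nu_t|\le\big|(1+\varepsilon)\nu_{t-1}+(2a_t/d)S(Z_t)\big| .
$$
Indeed, equality holds when $d<|Z_t|<2d$. Otherwise $S=0$ and $0\le k\le1$. Under $P_0$, $S(Z_t)$ is symmetric and independent of the past, so for every real $\lambda$,
$$
\mathbb E\cosh(\lambda\nu_t)\le e^{C\lambda^2\tau^2}\,\mathbb E\cosh\big(\lambda(1+\varepsilon)\nu_{t-1}\big).
$$
At most $2m$ iterations give $\mathbb E\cosh(\lambda\nu_t)\le e^{C\lambda^2m\tau^2}$. Therefore $P_0\{\text{stop}\}\le2n\exp(-c/(m^3\tau^2))\to0$, and (A.2) applies. ∎

## B Proof of Proposition 3

### B.1 The Coefficient Paths

Put
$$
\ell=\min\{m,\lfloor L/G^6\rfloor\},\qquad N=\lceil m/\ell\rceil,\qquad\sigma=8\tau/d,\qquad\lambda_0=G^9\sigma\sqrt{m+L}.
$$
Since $N\le CG^6(m+L)/L$, the assumption on $\tau$ gives
$$
NG\lambda_0\le C/G. \tag{B.1}
$$

A block consists of $N$ idle windows followed by windows numbered $1,\dots,4N$, each with $\ell$ dates. Use as many blocks as possible while leaving at least $m$ idle dates at the end. Let
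$$
\mathcal I=\{(a,b)\in\mathbb Z^2:0\le a,\ a+N\le b\le4N\},\qquad I_i(a,b)=1\{a<i\le b\}.
$$
Write $\langle\cdot\rangle$ for the average over $h\in\mathcal I$.

Independently for each block, draw $(h,j,\omega)$ uniformly from $\mathcal I\times\{0,1\}\times\{\pm1\}$. In window $i$, component $j$ of $\boldsymbol\beta_t$ is $4\tau\omega I_i(h)$ and the other component is zero. On idle dates, $\boldsymbol\beta_t=0$.

All regimes have at least $m$ dates. At least a fifth of each block has $\boldsymbol\beta_t=0$, and at least a fifth has $\|\boldsymbol\beta_t\|=4\tau$. The mean squared deviation from any constant is thus at least $(1-o(1))(4\tau)^2/10\ge\tau^2$. The largest deviation from the mean is at most $8\tau$. So the paths meet the requirements of $\mathcal H_1(\tau)$.

The uncertain break dates provide the functions
$$
\psi_i(a,b)=\frac{|\mathcal I|}{N}\times\begin{cases}1\{b>3N\}\big(1\{a=i-1\}-1\{a=i\}\big),&i\le2N,\\ 1\{a<N\}\big(1\{b=i\}-1\{b=i-1\}\big),&i>2N.\end{cases}
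$$
They satisfy
$$
\langle\psi_iI_{i'}\rangle=1\{i=i'\},\qquad|\psi_i|\le10N,\qquad\#\{i:\psi_i(h)\ne0\}\le4 . \tag{B.2}
$$

### B.2 The Stable Law

We define $P_0$ using latent variables. Just before each numbered window $i$, draw an independent fair sign $D_i$. At date $t$, proceed in three steps.

1. Draw $u_t\sim N(0,1)$ independently of the past, and put $s_t=\operatorname{sgn}u_t$.
2. Draw $\zeta_t\in\{\pm1\}$ with conditional mean $r_ts_t$.
3. Draw $Z_t$ from the density $1+\zeta_tS$.

Here $r_t\in[-\frac12,\frac12]$ is predictable and is specified below. It is zero on idle dates and after stopping. Given the past, including the latent variables, $\zeta_t$ is fair. Thus $Z_t$ is conditionally uniform, and $P_0\in\mathcal H_0$.

The variable $\chi_t=(\zeta_t-r_ts_t)/(1-r_t^2)$ satisfies $|\chi_t|\le2$ and
$$
\mathbb E[\chi_t\mid\text{past},u_t]=0,\qquad\mathbb E[\zeta_t\chi_t\mid\text{past},u_t]=1. \tag{B.3}
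$$

In the recursions below, $x_t$ is computed from the truncated innovations $\tilde u_t=u_t1\{|u_t|\le G\}$. We stop as soon as a truncation occurs, so this is the actual predictor until then. Put $\bar\eta=\eta\,\mathbb E|\tilde u_t|\asymp L^{-1/2}$.

### B.3 The Likelihood Ratios

Fix a block. For $t$ in window $i$, put $b_t(h,j)=\sigma I_i(h)X_{j,t-1}$. By (A.1), the alternative should give $\zeta_t$ the conditional mean $\omega b_t(h,j)$.

The block's likelihood ratio will be $\Lambda_t=p_t(h,j)+\omega v_t(h,j)$, started from $p=1$ and $v=0$. We regard $b_t,p_t,v_t$ as vectors indexed by $j$ and multiply them componentwise.

Just before window $i$, apply the *kick*
$$
v\leftarrow v+\psi_i\lambda_0D_i(-x,1)',
$$
where $x$ is the current predictor. At each date $t$ in window $i$, update
$$
\begin{aligned}
p_t&=p_{t-1}+b_tv_{t-1}\chi_t,\\
v_t&=v_{t-1}+b_tp_{t-1}\chi_t+\psi_i\Delta^i_t+\psi_{i+1}\Delta^{i+1}_t .
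\end{aligned} \tag{B.4}
$$
The last term is absent for $i=4N$. The corrections $\Delta\in\mathbb R^2$ do not depend on $h$ and will satisfy
$$
\mathbb E[\Delta\mid\text{past}]=\mathbb E[\zeta_t\Delta\mid\text{past}]=0. \tag{B.5}
$$
Then $\Lambda_t$ is a martingale, and
$$
\mathbb E[\zeta_t\Lambda_t\mid\text{past}]=\omega b_t\Lambda_{t-1}. \tag{B.6}
$$
This is the required conditional mean under the tilted law.

For any window index $i'$, define
$$
A^{i'}_t=\langle I_{i'}v_t\rangle,\qquad g^{i'}_t=\langle I_{i'}b_tp_{t-1}\rangle,\qquad y^{i'}_t=X_t'A_t^{i'},\qquad\lambda^{i'}_t=A^{i'}_{1,t}.
$$
Thus $A=(y-x\lambda,\lambda)'$. By (B.2), the increment of $A^{i'}$ is $g_t^{i'}\chi_t+\Delta_t^{i'}$, with no correction unless $i'\in\{i,i+1\}$. The kick affects only $A^i$. It adds $\lambda_0D_i$ to $\lambda^i$ and leaves $y^i$ unchanged.

The prior average of $\Lambda_t$ has increment $\frac12\sigma y^i_{t-1}\chi_t$. It therefore remains one if $y^i=0$ throughout window $i$. We now choose the corrections to ensure this.

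Drop the indices, write $g=(g_0,g_1)'$, and mark updated values by $+$, so that $x^+=\rho x+\eta\tilde u$. For predictable scalars $\theta,\vartheta$, set
$$
\begin{aligned}
\lambda^+&=\lambda+\theta s+(g_1-\theta r+\vartheta s)\chi,\\
y^+&=y-x\lambda/L+\bar\eta\theta+z\chi,\qquad\text{where } z=g_0+\rho xg_1+\bar\eta(\lambda r+\vartheta).
\end{aligned} \tag{B.7}
$$
By (B.3) and the symmetry of $u$, conditionally on the past,
$$
\mathbb E\lambda^+=\lambda,\qquad\mathbb E\zeta\lambda^+=g_1,\qquad\eta\mathbb E\tilde u\lambda^+=\bar\eta\theta,\qquad\eta\mathbb E\zeta\tilde u\lambda^+=\bar\eta(\lambda r+\vartheta).
$$
So $A^+=(y^+-x^+\lambda^+,\lambda^+)'$ satisfies $\mathbb EA^+=A$ and $\mathbb E\zeta A^+=g$. Hence $\Delta=A^+-A-g\chi$ satisfies (B.5) for every choice of $\theta,\vartheta$. We make two such choices.

*The current window $i$.* Using the quantities with index $i$, take
$$
\theta=\frac{x\lambda}{L\bar\eta},\qquad\vartheta=0,\qquad r_t=-\frac{g_0+\rho xg_1}{\bar\eta\lambda}. \tag{B.8}
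$$
This defines $r_t$ and gives $y^+=y$.

*The next window $i+1$.* Let $k$ be the number of dates left in window $i$, including the present one. Using the quantities with index $i+1$ and the same $r_t$, take
$$
\theta=(x\lambda/L-y/k)/\bar\eta,\qquad\text{so that}\qquad y^+=(1-1/k)y+z\chi. \tag{B.9}
$$
Set $\vartheta=0$ if $k>1$. If $k=1$, choose $\vartheta$ so that $z=0$.

It follows that $y^{i+1}=0$ when window $i+1$ begins. Since $y^1=0$ initially, the prior average of $\Lambda_t$ is identically one.

### B.4 The Stopping Rule

After each date and each kick, stop for good if one of the following conditions fails:

- (a) $|u_t|\le G$ and $|x_t|\le G$;
- (b) all components of $p-1$ and $v$ have modulus at most $1/4$;
- (c) during window $i$, $\lambda_0/2\le|\lambda^i|\le2\lambda_0$ and $|\lambda^{i+1}|\le\lambda_0/4$;
- (d) with $k\ge1$ dates left in window $i$, $|y^{i+1}|/k\le\sigma G^4(\sqrt m/\ell+k^{-1/2})$.

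Conditions on index $4N+1$ are void.

**Lemma 1.** *Up to the stopping time, $|r_t|\le1/2$ and $\Lambda_t>0$. Under $P_0$, the construction does not stop w.o.p.*

**Proof:** While (a)–(d) hold, $\|g\|\le C\sigma G$. Hence
$$
|r_t|\le C\sigma G^2\sqrt L/\lambda_0=o(1),\qquad|z|\le C\sigma G^2,\qquad|\vartheta|\le C\sigma G^2\sqrt L .
$$
The last two bounds use (B.8) and $|\lambda^{i+1}|\le|\lambda^i|$. For both choices of $\theta$,
$$
|\theta|\le C\big[G\lambda_0/\sqrt L+\sigma G^4\sqrt L\,(\sqrt m/\ell+k^{-1/2})\big].
$$
We have $\ell/L\le G^{-6}$ and $Lm/\ell\le CG^6(m+L)$. Also, $\vartheta\ne0$ at most once per window. Over one window, the increments of either $\lambda$ therefore have deterministic bounds whose root sum of squares is at most
$$
C\big[\lambda_0G^{-2}+\sigma G^7\sqrt{m+L}\big]\le C\lambda_0G^{-2}. \tag{B.10}
$$
In particular, one step or kick changes $p$ and $v$ by at most $CNG\lambda_0=o(1)$. Together with (b), this proves positivity.

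Condition (a) holds throughout w.o.p. Apply Azuma's inequality to the stopped processes. W.o.p., the following bounds hold up to and including the stopping time.

1. Within a block, the sums of $bv\chi$, $bp\chi$ and $g^i\chi$ are at most $C\sigma G^2\sqrt m$. So when the corrections to $A^{i+1}$ begin, $|\lambda^{i+1}|\le C\sigma G^2\sqrt m$ and $|y^{i+1}|\le C\sigma G^3\sqrt m$.
2. By (B.9), $y^{i+1}/k$ is a martingale with increments $z\chi/(k-1)$ for $k\ge2$. Hence $|y^{i+1}|/k\le C\sigma G^3(\sqrt m/\ell+k^{-1/2})$, which gives (d).
3. By (B.10), each $\lambda$ moves by at most $C\lambda_0/G$ in a window. With item 1 and the kick, this gives (c).

Finally, the corrections and kick with index $i$ sum to $A^i-\sum g^i\chi$, evaluated no later than the end of window $i$. This has norm at most $CG\lambda_0$. By (B.1), (B.2) and item 1, $\|v\|\le CNG\lambda_0=o(1)$ and $p-1=o(1)$. This gives (b), so no condition fails. ∎

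### B.5 The Alternatives Belong to the Model

Fix a coefficient path. Tilt $P_0$ up to the stopping time by the product of the blocks' likelihood ratios, and continue as described in Appendix A.

By (B.6) and (A.1), given the past and the latent variables, $Z_t$ has $\beta$-quantile $X_{t-1}'\boldsymbol\beta_t$. Its density is at most $3/2$ and equals one within $d/2$ of this quantile. These properties also hold after stopping, and they survive averaging over the latent variables. Hence the CoVaR restriction and Assumption 2 hold.

For Assumption 1, work under $P_0$ and condition on the *entire* sequence $(u_t)$ and on all earlier blocks. Future innovations are independent of the past, so (B.3) shows that the stopped $p$ still has mean one.

Now reverse all signs $\zeta_t$ and $D_i$ in the block. By induction in (B.4) and (B.7)–(B.9), this reverses $v,A,y,\lambda,r,\theta,\chi$. It preserves $p,g,z,\vartheta$ and the stopping time. It also preserves the probabilities $(1+r_ts_t\zeta_t)/2$. So the stopped $v$ has conditional mean zero.

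Integrating out the blocks from last to first shows that the likelihood ratio has mean one given $(u_t)$. The innovations are therefore exactly i.i.d. standard normal under every alternative.

The prior is independent across blocks, so the mixture likelihood ratio is one up to stopping. Lemma 1 and (A.2) complete the proof of Proposition 3. ∎

## C Proof of Theorem 2

Write $a\lessapprox b$ if $a\le G^cb$ for an absolute exponent $c$ that does not depend on $c_1$ or $c_2$. For a candidate $\theta$, put
$$
\mathbf c_t=\gamma_t-\theta,\qquad q_t=(q_{1t},q_{2t})'=\mathbf X_t'\mathbf c_t,\qquad F_t=\begin{pmatrix}K^4f_{1t}(0)&0\\ f_{2t}(0)&f_{3t}(0)\end{pmatrix}.
$$
The proof uses four lemmas.

**Lemma 2.** *W.o.p., $\|X_t\|\le G$ and $|x_t-x_s|\le G\sqrt{|t-s|/L}$ for all $s,t$. Moreover, $\sum_{t\in I}X_{t-1}X_{t-1}'\succeq\frac12|I|I_2$ for every interval $I$ of at least $G^3L$ dates.*

**Proof:** The first claims follow from $\operatorname{Var}x_t\le1$ and $\operatorname{Var}(x_t-x_s)\le2|t-s|/L$. The covariance matrix of $(x_t)$ has norm at most $2L$, and $\sum_t(1-\operatorname{Var}x_t)\le L$. Apply Gaussian concentration to $(x_{t-1})_{t\in I}$ and $(1+x_{t-1})_{t\in I}$. It shows that the Gram matrix divided by $|I|$ is $I_2+o(1)$. ∎

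**Lemma 3.** *We have $v'F_tv\ge\|v\|^2/(2K)$ for all $v$. If $k$ is supported in $[-h,h]$ and $h+\|q_t\|\le1/K$, then*
$$
\mathbb E_{t-1}H_t=F_tq_t+O(\|q_t\|^2),
$$
$$
\mathbb E_{t-1}\hat F_t[k]=F_t\textstyle\int k+O\big((h+\|q_t\|)\int|k|\big),\qquad\mathbb E_{t-1}\|\hat F_t[k]\|^2\le C\int k^2 .
$$

**Proof:** First, $v'F_tv\ge K^3v_1^2-K|v_1v_2|+v_2^2/K\ge\|v\|^2/(2K)$.

The residuals are $\epsilon_t+q_{1t}$ and $\delta_t+q_{2t}$. The two components of $\mathbb E_{t-1}H_t$ are therefore
$$
K^4\int_{-q_{1t}}^0f_{1t}\qquad\text{and}\qquad\int_{-q_{1t}}^0f_{2t}+\int_{-q_{2t}}^0f_{3t}+O(|q_{1t}q_{2t}|).
$$
Also, $\int_{-q_{2t}}^\infty f_t(y,z)\,dz=f_{2t}(y)+O(|q_{2t}|)$, and likewise for $f_{3t}$. The claims now follow from Assumption 2. ∎

In the next two lemmas, $P\in\mathcal H_1(\tau)$ with $\tau$ in the range of Theorem 2. In particular, $\tau\ge n^{-1/2}$.

**Lemma 4.** *W.o.p., every candidate that passes the first check in (2) satisfies $\|\theta-\bar\gamma\|\le G^6\tau$.*

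**Proof:** By Azuma's inequality, such a candidate has $\|\sum\mathbf X_t\mathbb E_{t-1}H_t\|\le2G^3\sqrt n$. Write $\bar\gamma-\theta=(d_1',d_2')'$ and $\bar q_{it}=X_{t-1}'d_i$. Then $|q_{it}-\bar q_{it}|\le KG\tau$. Monotonicity and the bounds on $f_{1t}$ give
$$
\operatorname{sgn}(\bar q_{1t})\,\mathbb E_{t-1}H_{1t}\ge c\min\{|\bar q_{1t}|,1/K\}-CG\tau .
$$
If $d_1\ne0$, multiply by $|X_{t-1}'d_1|/\|d_1\|$ and sum over $t$. Lemma 2 yields
$$
cn\min\{\|d_1\|,1/(KG)\}\le2G^3\sqrt n+CG^2n\tau .
$$
So $\|d_1\|\le CG^3\tau$ and $|q_{1t}|\le CG^4\tau$.

Setting $q_{1t}$ to zero therefore changes $\mathbb E_{t-1}H_{2t}$ by at most $CG^4\tau$. Repeating the argument with $f_{3t}$ gives $\|d_2\|\le CG^5\tau$. ∎

**Lemma 5.** *If $\|\theta-\bar\gamma\|\le G^6\tau$, then w.o.p. $\|D_t\|\lessapprox L_*$ at all dates.*

**Proof:** For large $c_2$, we have $\max_t\|q_t\|\le G^{-5}$ w.o.p. From (1),
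$$
D_t=D_{t-1}+I-W_t\hat F_t[k_0]Q_t'+R_t,\qquad R_t=\sum_{t_0<s<t}W_s\hat F_s[k_{t-1-s}-k_{t-s}]Q_s' .
$$

We first bound $R_t$. The kernel differences integrate to zero and satisfy $|k_j-k_{j+1}|\le G^{-10}1_{[-h_j,h_j]}$. Furthermore,
$$
G^{-10}\sum_{j\le n}h_j^2\le CG^{-4},\qquad G^{-10}\sum_{j\le n}h_j\le CG,\qquad\|W_s\|\|Q_s\|\le G^3 .
$$
By Lemma 3, the conditional means of the terms in $R_t$ sum to $O(1/G)$. Their conditional variances sum to $O(G^{-3})$, and each term is $O(G^{-7})$. Freedman's inequality gives $\|R_t\|\le1$ w.o.p.

Next put $M_t=Q_t\hat F_t[k_0]Q_t'$, so that $\|M_t\|\le CG^6$. Lemma 3 gives $v'(\mathbb E_{t-1}M_t)v\ge\|Q_t'v\|^2/(3K)$. Over any $\ell_*$ consecutive dates, the martingale part of $\sum M_t$ is $O(G^7\sqrt{\ell_*})=o(\ell_*)$ w.o.p. Using Lemma 2 when $\mu>\kappa$, we obtain
$$
v'\Big(\sum M_t\Big)v\ge\ell_*\|v\|^2/(7K).
$$
Since $\varrho\ell_*=G^{-13}$, expanding the product over these dates gives
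$$
\Big\|\prod(I-\varrho M_t)\Big\|\le1-\frac{\varrho\ell_*}{7K}+C(\varrho\ell_*G^6)^2\le1-\frac{\varrho\ell_*}{8K}.
$$
Shorter products have norm at most two.

As long as no weight has been set to zero, $D_t=D_{t-1}(I-\varrho M_t)+I+R_t$. Summing the geometric series gives $\|D_t\|\le32K/\varrho$. The next weight then has norm at most $32KG\le G^2$. By induction, no weight is set to zero, and the bound holds throughout. ∎

**Proof of Theorem 2:**

*Size.* Under $\mathcal H_0$, take the candidate nearest to $\gamma$. Then $\|\mathbb E_{t-1}H_t\|\le CGn^{-2}$ w.o.p. Azuma's inequality gives the first check in (2), and also $\|B_j\|\le CG^3\sqrt w$. For $t$ in window $j$, the factor $B_{j-1}'W_t$ is predictable. A further application therefore gives $T(\theta)\le CG^6\sqrt{nw}$. So this candidate is retained w.o.p.

*Power.* There are polynomially many candidates. By Lemma 4, it suffices to show that each fixed $\theta$ with $\|\theta-\bar\gamma\|\le G^6\tau$ fails the second check w.o.p. For such $\theta$,
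$$
\max_t\|\mathbf c_t\|\lessapprox\tau,\qquad\sum_t\|\mathbf c_t\|^2\ge n\tau^2 .
$$

For $t$ in window $j$, define
$$
(\tilde{\mathbf c}_t,\Delta)=\begin{cases}(\mathbf c_t,\ L/w),&\mu>\kappa,\\ \big((I_2\otimes X_{(j-2)_+w})'\mathbf c_t,\ \ 1/w+\sqrt{w/L}\big),&\mu\le\kappa .\end{cases}
$$
Lemma 2 gives $\|q_t-Q_t'\tilde{\mathbf c}_t\|\lessapprox\tau\Delta$. The window sum $S_j=\sum_t\tilde{\mathbf c}_t$ is measurable before window $j-1$ begins.

A window contains at most one break. Within it, we can thus write $\tilde{\mathbf c}_t=\sum_{i=1}^2a_i1\{t\le t_i\}$. The dates $t_i$ are deterministic, and the $a_i$ are known at the start of the window, with $\|a_i\|\lessapprox\tau$. By (1),
$$
\sum_tW_tF_tQ_t'\tilde{\mathbf c}_t=S_j-\sum_{i=1}^2\Big[D_{t_i}+\sum_{t_0<s\le t_i}W_s\big(\hat F_s[k_{t_i-s}]-F_s\big)Q_s'\Big]a_i .
$$
Consequently, $B_j=S_j+N_j+E_j$, where
$$
N_j=\sum_tW_t(H_t-\mathbb E_{t-1}H_t)-\sum_{i=1}^2\sum_{t_0<s\le t_i}W_s\big(\hat F_s[k_{t_i-s}]-\mathbb E_{s-1}\hat F_s[k_{t_i-s}]\big)Q_s'a_i .
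$$
Lemmas 3 and 5, together with $\sum_{j\le n}h_j\lessapprox1$ and $L_*\le w\Delta$, give
$$
\|E_j\|\lessapprox w\tau(\Delta+\tau).
$$

The martingale differences in $N_j$ have size $\lessapprox1+\tau w$ and conditional variance $\lessapprox1+\tau^2w$. Put $V=\sqrt w+\tau w$. By Freedman's inequality, $\|N_j\|\lessapprox V$ w.o.p., and hence $\|B_j\|\lessapprox V$. Now expand
$$
T(\theta)=\sum S_{j-1}'S_j+\sum N_{j-1}'S_j+\sum B_{j-1}'N_j+\sum(E_{j-1}'S_j+B_{j-1}'E_j).
$$
The second and third sums are martingales, so they are $\lessapprox V^2\sqrt{n/w}$ in modulus w.o.p. The last sum is $\lessapprox n\tau V(\Delta+\tau)$ in modulus.

For the first sum, only $O(n/m)$ pairs of adjacent windows meet a break or an end of the sample. Up to an error $\lessapprox nw\tau^2(w/m+\Delta)$, it therefore equals $w\sum_t\|\mathbf c_t\|^2$ if $\mu>\kappa$, and $w\sum_t\|q_t\|^2$ otherwise.

In the latter case, $(q_t)$ is a Gaussian vector with covariance norm $\lessapprox L\tau^2$, and
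$$
\mathbb E\sum_t\|q_t\|^2\ge n\tau^2-L\max_t\|\mathbf c_t\|^2 .
$$
Since $\kappa<1$, Gaussian concentration gives $\sum_t\|q_t\|^2\ge n\tau^2/2$ w.o.p.

Collecting these bounds, there is an absolute exponent $c$ such that, w.o.p.,
$$
\frac{T(\theta)-G^7\sqrt{nw}}{nw\tau^2}\ge\frac12-G^c\Big[\frac wm+\Delta+\tau+\frac1{\sqrt w}+\sqrt{\frac wn}+\frac1{\tau^2\sqrt{nw}}+\frac{\Delta}{\tau\sqrt w}\Big].
$$
First choose $c_1$ so large that $G^c(w/m+\Delta)\to0$. This is possible because $m\le L$ when $\mu\le\kappa$, while $L/m$ vanishes polynomially when $\mu>\kappa$. In both cases,
$$
(nw)^{-1/4}+\Delta/\sqrt w\le G^{2c_1}\tau_n^* .
$$
Now choose $c_2$ large. The lower bound then tends to $1/2$, uniformly over the stated range of $\tau$. So $\theta$ is not retained. ∎

## D Proof of Corollary 1

Apply Appendix B with $\kappa=\mu$ and $\tau=G^{-18}m^{-1/2}$. Keep the paths in which each of $j=0$ and $j=1$ occurs in at least a third of the blocks. Let $\Gamma_n$ be these paths in raw units. They have prior probability $1-o(1)$, so Proposition 3 gives claim 1.

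Now keep the raw paths and change $\kappa$. The standardized slopes are multiplied by a factor of order $n^{(\kappa-\mu)/2}$, and the intercepts are unchanged. The larger of the two standardized amplitudes is
$$
a\asymp\tau\max\{1,n^{(\kappa-\mu)/2}\}.
$$
As in Appendix B.1, the mean squared deviation is at least $(1-o(1))a^2/30$, and the largest deviation is at most $2a$. The laws in question therefore belong to $\mathcal H_1(a/6)$.

For $\kappa\ne\mu$, the boundary $\tau_n^*$ is polynomially smaller than $m^{-1/2}$. For $\kappa<2\mu$, the amplitude $a$ vanishes polynomially. Theorem 2 gives claim 2. ∎
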